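\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sum-networks from binary expansions:\\ construction and size analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-network is a directed acyclic network whose terminals all require the finite field sum of the source messages. Rai and Das showed that every positive rational $p/q$ is the capacity of such a network, and asked whether fewer sources and terminals could be used. Their construction and its generalization by Tripathy and Ramamoorthy use at least $q$ sources when $p/q$ is in lowest terms. We show that $O(\sqrt{\log q})$ sources and $O(\sqrt{\log q})$ terminals suffice simultaneously for every $p/q$ in $[1/2,1)$, and that $O(\frac qp\log\frac{2q}{p}\sqrt{\log 2p})$ of each suffice for all $p<q$. The capacity is exactly $p/q$ over every finite field, with nonlinear codes allowed, and a linear code attains it. We also show that a power of $\log q$ is unavoidable for networks with one layer of bottleneck edges, a class containing both those constructions and ours. Over a fixed field, all but $\sqrt q$ of the fractions $p/q<1$ need more than $\frac12(\log_2 q)^{1/3}$ sources or terminals in this class. A similar bound of order $(\log q)^{1/4}$ holds for the linear capacity of arbitrary networks of bounded depth.
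\end{abstract}

\section{Introduction}

In network function computation, the terminals of a network want a function of the source messages, and the goal is to determine the rate at which it can be delivered \cite{appuFKZ11}. With several terminals, the basic case is the sum over a finite field. If there are at most two sources or at most two terminals, one path for every source-terminal pair guarantees rate one \cite{ramamoorthy08}. This fails with three of each \cite{ramamoorthyL13}, and in general the solvability problem for sum-networks contains the one for multiple unicast \cite{raiD12}.

It is therefore natural to ask how much complexity a small number of sources and terminals can already produce. Rai and Das \cite{raiD13} realized every positive rational $p/q$ as the capacity of a sum-network with about $2q^2$ sources and terminals, and asked whether smaller networks exist. Tripathy and Ramamoorthy \cite{tripathyR14} gave an affirmative answer using undirected graphs, and later extended their method to designs and other incidence structures \cite{tripathyR15,tripathyR18}. Smaller instances for particular values appear in \cite{dasR15}. In the other direction, Rai, Dey and Shenvi \cite{raiDS09} proved that a sum-network with $m\ge2$ sources, $n\ge 2$ terminals and positive capacity has capacity at least $2/\min\{m,n\}$. Hence capacity $p/q<1$ needs at least $2q/p$ sources and $2q/p$ terminals.

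These results are far apart. In the constructions of \cite{raiD13,tripathyR14}, the denominator of the capacity divides the number of sources, so a reduced fraction $p/q$ costs at least $q$ sources. For $p/q$ between $1/2$ and $1$, the lower bound is a constant. In this work we determine the dependence on the denominator for the type of network studied in those papers. It is a power of $\log q$.

\subsection{Main Contributions}
The \emph{size} of a sum-network is the larger of its number of sources and its number of terminals.

\noindent $\bullet~$ For all positive integers $p<q$ we construct a sum-network of size
\[
O\Big(\frac qp\,\log\frac{2q}{p}\,\sqrt{\log 2p}\Big)
\]
whose capacity is $p/q$ over every finite field (Theorem~\ref{thm:main}). For $1/2\le p/q<1$ the size is $O(\sqrt{\log q})$. For $p\ge q$, size $O(\sqrt{\log 2p})$ suffices.

\noindent $\bullet~$ Our networks for $p<q$, like those of \cite{raiD13,tripathyR14,tripathyR15,tripathyR18}, have a single layer of bottleneck edges. Over a fixed field, networks of this type and of size at most $N$ have at most $2^{4N^3}$ different capacities below one, however many bottlenecks they contain (Theorem~\ref{thm:count}). Thus, within this class, the least size needed for a typical fraction $p/q\in[1/2,1)$ lies between constant multiples of $(\log q)^{1/3}$ and $(\log q)^{1/2}$.

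\noindent $\bullet~$ For linear capacity we prove a lower bound for arbitrary topologies. Over a fixed field, if no path has more than $d$ edges, then a typical fraction $p/q<1$ needs size $\Omega((\log q)^{1/4}/\sqrt d)$ (Theorem~\ref{thm:depth}).

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:constr} contains the construction and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:comp} relates them to earlier work, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}
\label{sec:setup}

A sum-network is a finite directed acyclic multigraph with a set $S$ of sources, which have no incoming edges, and a set $T$ of terminals, which have no outgoing edges. Fix a finite field $\A$. In an $(r,l)$ \emph{code}, each source $s$ holds a message $X_s\in\A^r$. Each edge carries a vector in $\A^l$, computed from the message at its tail or from the vectors entering its tail. Every terminal must compute $\sum_{s\in S}X_s$ for all values of the messages.

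The \emph{capacity} is the supremum of the rates $r/l$ of all codes. The \emph{linear capacity} is the supremum over codes whose edge and decoding functions are $\A$-linear. The \emph{depth} is the largest number of edges on a directed path. A linear code over a finite extension of $\A$ is also a linear code over $\A$ of the same rate, since addition in the extension is componentwise.

A \emph{bottleneck network} is specified by a list of edges $e$, called bottlenecks, with sets $A_e\subseteq S$ and $B_e\subseteq T$, together with a set of \emph{direct edges} from sources to terminals. Each bottleneck has its own tail and head. There is an edge from every $s\in A_e$ to the tail of $e$, and from the head of $e$ to every $t\in B_e$. We say that $s$ is \emph{attached} to $e$ and that $t$ \emph{reads} $e$.

A \emph{link of capacity $c$} is a group of $c$ bottlenecks with the same sets $A_e$ and $B_e$. At rates up to one, a single edge can carry a whole message. The edges of capacity $\alpha$ used in \cite{raiD13,tripathyR14} are then equivalent to such links and to ordinary direct edges.

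A source is \emph{visible} to $t$ if it is attached to a bottleneck that $t$ reads. Let $V(t)$ be the set of sources visible to $t$. The network is \emph{standard} if $(s,t)$ is a direct edge exactly when $s\notin V(t)$.

An $(r,l)$ \emph{assignment} gives each bottleneck $e$ a function $Y_e\in\A^l$ of $(X_s)_{s\in A_e}$. It is \emph{valid} if, for every terminal $t$, the sum $\sum_{s\in V(t)}X_s$ is a function of the values on the bottlenecks that $t$ reads.

\begin{lemma}
\label{lem:valid}
In a standard bottleneck network, every code induces a valid assignment. Conversely, a valid assignment with $r\le l$ extends to a code, which can be taken linear if the assignment is linear.
\end{lemma}
\begin{proof}
Given a code and a terminal $t$, set the messages outside $V(t)$ to zero. The direct edges into $t$ become constant, and the bottlenecks read by $t$ are unaffected. So these bottlenecks determine $\sum_{s\in V(t)}X_s$.

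For the converse, let every source send its whole message on each outgoing edge, and let every head forward its input. Terminal $t$ adds the messages on its direct edges to $\sum_{s\in V(t)}X_s$.
\end{proof}

\section{Construction and capacity of small sum-networks}
\label{sec:constr}

Fix positive integers $p<q$, not necessarily coprime, and put $\lambda=q/p$. We proceed in two steps. Construction 1 is a chain of about $\log_2p$ levels. Information that does not fit on one level overflows to the next, where it occupies twice as much room, so the chain evaluates a binary expansion. Construction 2 folds the chain so that each source and each terminal serves many levels.

\subsection{Construction 1}
Let $k=\max\{1,\lceil\log_2p\rceil\}$. Let $h$ be the least integer with $h\ge6$ and $2^h\ge4(h+1)\lambda$, and let
\[
c=\Big\lceil\frac{2^{h-1}+2}{(h-1)\lambda}\Big\rceil .
\]
For bits $b_1,\dots,b_k\in\{0,1\}$, define
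\[
\kappa_j=hc+b_j,\qquad P_0=0,\qquad P_j=2P_{j-1}+\kappa_j .
\]
As the bits vary, $P_k$ runs through $2^k\ge p$ consecutive integers. Choose them so that $p$ divides $P_k$. Now set
\[
y_j=\lceil P_j\lambda\rceil-P_j\lambda,\qquad
\nu_j=\lceil P_j\lambda\rceil-2\lceil P_{j-1}\lambda\rceil .
\]
Each $py_j$ is an integer, $0\le y_j<1$, and $y_0=y_k=0$. Moreover,
\begin{gather}
\nu_j+2y_{j-1}-y_j=\kappa_j\lambda\qquad(1\le j\le k),\label{eq:balance}\\
\sum_{j=1}^k2^{k-j}\kappa_j=P_k,\qquad \sum_{j=1}^k2^{k-j}\nu_j=P_k\lambda .\label{eq:totals}
\end{gather}
The choice of $h$ and $c$ serves to ensure the following estimates, which are checked in the Appendix.

\begin{claim}
\label{claim:param}
We have $fc\lambda\ge2^f+2$ for $1\le f\le h-1$, and $h+1\le\nu_j\le2^h-1$ for $1\le j\le k$. Also $2^h=O(\lambda\log2\lambda)$.
\end{claim}

Put $a_j=\nu_j-1$ for $j<k$, and $a_k=\nu_k$. The network $G_1$ is the standard bottleneck network defined as follows.

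\begin{enumerate}
\item \emph{Bundles.} Level $j\in\{1,\dots,k\}$ has two bundles, named $(j,1)$ and $(j,2)$. Each consists of $h$ links. One of these, the \emph{leading link}, has capacity $c+b_j$, and the others have capacity $c$. The total capacity of the bundle is $\kappa_j$.

\item \emph{Faces.} For each bundle of level $j$, list the nonempty sets of its links in order of nondecreasing cardinality, and call the first $a_j$ of them \emph{faces}. For each face $I$ there is one source attached to exactly the links in $I$, and one terminal reading exactly the links in $I$.

\item \emph{Carries.} For $j<k$ and $\alpha\in\{1,2\}$ there is a \emph{carry source} with message $W_{j,\alpha}$. It is attached to the leading links of $(j,\alpha)$, $(j+1,1)$ and $(j+1,2)$. For each $\beta\in\{1,2\}$ there is a terminal reading the leading links of $(j,\alpha)$ and $(j+1,\beta)$. These sources and terminals belong to level $j$.
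\end{enumerate}

By Claim~\ref{claim:param}, $h\le a_j\le2^h-1$. So the faces are well defined, and every single link is a face. Level $j$ has $2\nu_j$ sources and at most $2\nu_j+2$ terminals. Both numbers are at most $2^{h+1}$.

\begin{example}
For $p/q=8/13$ we get $k=3$, $h=6$, $c=5$ and $(b_1,b_2,b_3)=(1,1,0)$. The bundle capacities are $(\kappa_j)=(31,31,30)$. Further, $(\nu_j)=(51,50,47)$ and $(y_1,y_2)=(5/8,7/8)$. The argument below bounds the rate by
\[
\frac{4\cdot31+2\cdot31+30}{4\cdot51+2\cdot50+47}=\frac{216}{351}=\frac8{13}.
\]
\end{example}

\subsection{Upper bound on the capacity of $G_1$}
For a nonempty set $I$ of links, let $U_I$ be the sum of the messages of those sources that are attached to \emph{every} link of $I$. Let $\Sigma$ be the family of the sets of links read by the terminals. It consists of the faces and of the pairs in item 3, and it is closed under taking nonempty subsets.

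The next lemma extends the partial-sum argument of \cite[Lemmas 1 and 2]{tripathyR14}.

\begin{lemma}
\label{lem:partial}
An assignment for $G_1$ is valid if and only if, for every $I\in\Sigma$, the vector $U_I$ is a function of the values on the links in $I$.
\end{lemma}
\begin{proof}
If $t$ reads the set $I$, then inclusion-exclusion gives
\[
\sum_{s\in V(t)}X_s=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}U_J .
\]
This shows that the condition is sufficient. Necessity follows by induction on $|I|$, since $U_I$ has coefficient $\pm1$ and all the other sets $J$ belong to $\Sigma$.
\end{proof}

The only source attached to the leading links of both $(j,\alpha)$ and $(j+1,\beta)$ is the carry source of $(j,\alpha)$. For this pair $I$ we therefore have $U_I=W_{j,\alpha}$.

For a face $I$, call $U_I$ a \emph{face message}. It equals the message of the source of $I$, plus messages of sources of larger faces, plus possibly some carries. This triangular form shows that the face messages and the carries are in bijection with the source messages. If the latter are independent and uniform, then so are the former.

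\begin{theorem}
\label{thm:upper}
Every valid $(r,l)$ assignment for $G_1$ satisfies $r/l\le p/q$.
\end{theorem}
\begin{proof}
Let the source messages be independent and uniform, and measure entropy in units of $r\log|\A|$. Write $Y_{j,\alpha}$ for everything carried by bundle $(j,\alpha)$, so that $H(Y_{j,\alpha})\le\kappa_jl/r$. Let $F_j$ consist of the face messages of the levels $1,\dots,j$ and the carries of the levels $1,\dots,j-1$. Define
\[
\theta_j=\max_{\alpha\in\{1,2\}}H(Y_{j,\alpha}\mid F_j)\quad(1\le j\le k),\qquad\theta_0=1 .
\]
We show that for $1\le j\le k$,
\begin{equation}
\label{eq:rec}
\theta_j\le\kappa_j\frac lr-a_j-2+2\theta_{j-1}.
\end{equation}

Fix $\beta$, and let $\Phi$ be the collection of the $a_j$ face messages of $(j,\beta)$. By Lemma~\ref{lem:partial}, $\Phi$ is a function of $Y_{j,\beta}$. If $j=1$, this gives
\[
H(Y_{1,\beta}\mid F_1)\le H(Y_{1,\beta}\mid\Phi)\le\kappa_1l/r-a_1,
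\]
as required.

Now let $j\ge2$. By Lemma~\ref{lem:partial}, $W_{j-1,\alpha}$ is a function of $(Y_{j-1,\alpha},Y_{j,\beta})$. Hence, for both values of $\alpha$,
\[
H(W_{j-1,\alpha}\mid Y_{j,\beta},F_{j-1})\le H(Y_{j-1,\alpha}\mid F_{j-1})\le\theta_{j-1}.
\]
The tuple $\Theta=(\Phi,W_{j-1,1},W_{j-1,2})$ has entropy $a_j+2$ and is independent of $F_{j-1}$. It follows that
\[
I(\Theta;Y_{j,\beta}\mid F_{j-1})\ge a_j+2-2\theta_{j-1}.
\]
Since $F_j$ contains $F_{j-1}$ and $\Theta$,
\begin{align*}
H(Y_{j,\beta}\mid F_j)&\le H(Y_{j,\beta}\mid F_{j-1})-I(\Theta;Y_{j,\beta}\mid F_{j-1})\\
&\le\kappa_jl/r-a_j-2+2\theta_{j-1}.
\end{align*}
This proves \eqref{eq:rec}.

Rewrite \eqref{eq:rec} as
\[
\theta_j-1\le2(\theta_{j-1}-1)+\kappa_jl/r-(a_j+1).
\]
Here $a_j+1=\nu_j$ for $j<k$, and $a_k+1=\nu_k+1$. Iterating and using \eqref{eq:totals}, we obtain
\[
\theta_k-1\le P_k\,l/r-P_k\lambda-1 .
\]
As $\theta_k\ge0$, we conclude that $l/r\ge\lambda$.
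\end{proof}

\subsection{Achievability scheme for $G_1$}
As in \cite{tripathyR14}, the code splits certain partial sums among the bottlenecks that can compute them.

\begin{theorem}
\label{thm:achiev}
Over every finite field, $G_1$ has a valid linear $(p,q)$ assignment.
\end{theorem}
\begin{proof}
A link of capacity $c$ offers $cq$ slots, each holding one symbol. We first place the carries. For $j<k$, put the first $(1-y_j)p$ symbols of $W_{j,\alpha}$ on the leading link of $(j,\alpha)$. Put the remaining $y_jp$ symbols on the leading links of \emph{both} bundles of level $j+1$. Then each of the two pairs of links that must determine $W_{j,\alpha}$ does so.

This uses at most $3p$ slots of any leading link, and $cq\ge4p$ by Claim~\ref{claim:param} with $f=1$. By \eqref{eq:balance}, the number of slots left in a bundle of level $j<k$ is
\[
\kappa_jq-(1-y_j)p-2y_{j-1}p=(\nu_j-1)p=a_jp .
\]
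For $j=k$ it is $\kappa_kq-2y_{k-1}p=\nu_kp=a_kp$, because $y_k=0$.

Every link of a face $I$ can compute $U_I$. By Lemma~\ref{lem:partial}, it remains to give each of the $p$ symbols of each face message $U_I$ its own free slot on a link of $I$. By Hall's theorem, this is possible provided that every set $J$ of links in a bundle has at least $p$ free slots for each face contained in $J$.

If $J$ is the whole bundle, this holds with equality. If $|J|=f$ with $1\le f\le h-1$, then $J$ contains at most $2^f-1$ faces. By Claim~\ref{claim:param}, its number of free slots is at least
\[
fcq-3p=(fc\lambda-3)p\ge(2^f-1)p.\qedhere
\]
\end{proof}

\subsection{Construction 2}
Consider a standard bottleneck network $G$ in which every bottleneck is read by some terminal. Partition its sources into classes, and likewise its terminals. The \emph{folded network} is the standard bottleneck network with the same bottlenecks and with one source or terminal for each class. A class is attached to a bottleneck, or reads it, if one of its members does.

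\begin{lemma}
\label{lem:fold}
Suppose that for every source class $\sigma$ and terminal class $\tau$, at most one pair $(s,t)\in\sigma\times\tau$ satisfies $s\in V(t)$. Then the folded network has a valid $(r,l)$ assignment if and only if $G$ does. The same holds for linear assignments.
\end{lemma}
\begin{proof}
By hypothesis, the sources in any set $V(t)$ lie in different classes. The same is then true of any set $A_e$. Renaming each argument of $Y_e$ by its class therefore identifies the assignments for the two networks.

Let $\bar V(t)$ be the set of classes that meet $V(t)$. For a terminal class $\tau$, the hypothesis also says that the sets $\bar V(t)$, $t\in\tau$, are pairwise disjoint. Their union is the set of classes visible to $\tau$.

If the assignment is valid for $G$, then $\tau$ can compute the sum over $\bar V(t)$ for each $t\in\tau$, and add the results.

Conversely, suppose it is valid for the folded network, and fix $t\in\tau$. Set the messages of all classes outside $\bar V(t)$ to zero. The bottlenecks read by the other members of $\tau$ become constant. So the bottlenecks read by $t$ determine the sum over $\bar V(t)$. The messages of these classes are arbitrary and correspond one to one to the sources in $V(t)$. Hence the assignment is valid for $G$.
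\end{proof}

To fold $G_1$, choose coprime positive integers $u,v$ with $3uv\ge k$. Number the sources within each level by distinct integers from $1$ to $2^{h+1}$, and do the same for the terminals.
\begin{itemize}
\item Two sources are in the same class if they have the same number and their levels are congruent modulo $3u$.
\item Two terminals are in the same class if they have the same number and their levels are congruent modulo $3v$.
\end{itemize}
Let $G_2$ be the folded network. It has at most $3u\,2^{h+1}$ sources and $3v\,2^{h+1}$ terminals.

\begin{theorem}
\label{thm:main}
For all positive integers $p<q$ there is a bottleneck network of size
\[
O\Big(\frac qp\,\log\frac{2q}{p}\,\sqrt{\log 2p}\Big)
\]
whose capacity over every finite field is $p/q$, and is attained by a linear $(p,q)$ code. For $p\ge q$ there is a sum-network of depth three and size $O(\sqrt{\log2p})$ with the same two properties.
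\end{theorem}
\begin{proof}
Let $p<q$. We check the hypothesis of Lemma~\ref{lem:fold} for $G_2$. A source or terminal of level $j$ is connected only to links of levels $j$ and $j+1$. So if a source of level $i$ is visible to a terminal of level $j$, then $i-j\in\{-1,0,1\}$.

Take two visible pairs in the same pair of classes, with levels $(i,j)$ and $(i',j')$. Then $3u$ divides $i-i'$ and $3v$ divides $j-j'$. In particular $i-j\equiv i'-j'\pmod3$, which forces $i-j=i'-j'$. Thus $i-i'=j-j'$ is divisible by $3uv$. Its absolute value is less than $k\le3uv$, so it is zero. The levels and the numbers agree, and the two pairs coincide.

Lemmas~\ref{lem:valid} and~\ref{lem:fold} and Theorems~\ref{thm:upper} and~\ref{thm:achiev} now show that $G_2$ has capacity $p/q$ and a linear $(p,q)$ code. Taking $u=\lceil\sqrt{k/3}\,\rceil$ and $v=u+1$ gives the size bound, by Claim~\ref{claim:param}.

If $p\ge q$, let $g=\lfloor p/q\rfloor+1$, so that $p<gq\le2p$. Apply the first part to the pair $(p,gq)$, and replace each edge by $g$ parallel edges. An $(r,l)$ code for the new network is the same thing as an $(r,gl)$ code for the old one. Since repeating a code preserves its rate, the capacity is multiplied by $g$.
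\end{proof}

\begin{remark}
The two sides can be traded against each other. For $1/2\le p/q<1$ we have $h=6$. The choice $u=1$, $v=\lceil k/3\rceil$ then gives at most $384$ sources and $O(\log q)$ terminals.
\end{remark}

\section{Lower bounds on the size}
\label{sec:lower}

Throughout this section the field $\A$ is fixed. We bound the number of capacities that networks of a given size can have. The difficulty is that the size places no limit on the number of edges. In each case we show that the capacity is determined by a structure with only polynomially many elements.

\subsection{Bottleneck networks}

\begin{theorem}
\label{thm:count}
The bottleneck networks of size at most $N$ have at most $2^{4N^3}$ different capacities in $(0,1)$. Consequently, for every $q\ge2$ and all but at most $\sqrt q$ of the integers $0<p<q$, every bottleneck network of capacity $p/q$ has size greater than $\frac12(\log_2q)^{1/3}$.
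\end{theorem}
\begin{proof}
Let $G$ be a bottleneck network of size at most $N$. For a set $\mathcal E$ of bottlenecks, let $V_{\mathcal E}(t)$ be the set of sources attached to some member of $\mathcal E$ that $t$ reads.

Start with $\mathcal E$ equal to the set of all bottlenecks, and repeat the following step as long as possible. Find a terminal $t$ and a nonempty set $Q\subseteq V_{\mathcal E}(t)$ such that fewer than $|Q|$ bottlenecks $e\in\mathcal E$ have $t\in B_e$ and $A_e\cap Q\ne\emptyset$. Remove those bottlenecks from $\mathcal E$.

Such a step removes fewer than $|Q|$ bottlenecks, and lowers $\sum_t|V_{\mathcal E}(t)|$ by at least $|Q|$. This sum is initially at most $N^2$. So the process stops, and at most $N^2$ bottlenecks end up outside $\mathcal E$.

For the final $\mathcal E$, Hall's theorem gives, for each $t$, a matching of $V_{\mathcal E}(t)$ into the members of $\mathcal E$ read by $t$, with each source attached to its partner. Let each $e\in\mathcal E$ carry $\sum_{s\in A_e}\gamma_{e,s}X_s$, where the $\gamma_{e,s}$ are indeterminates. For each $t$, the square matrix that maps the messages of $V_{\mathcal E}(t)$ to the values on the matched bottlenecks has a nonzero determinant polynomial. As in \cite{koetterM03}, we can choose the $\gamma_{e,s}$ in a finite extension of $\A$ so that none of these determinants vanishes. Thus $\mathcal E$ can deliver, at rate one and to all terminals at once, every message of $V_{\mathcal E}(t)$ to $t$.

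Form $G'$ from $G$ by deleting the bottlenecks in $\mathcal E$ and adding the direct edge $(s,t)$, if it is absent, whenever $s\in V_{\mathcal E}(t)$. We claim that $G$ and $G'$ achieve the same rates up to one.

A code of such a rate for $G'$ is simulated on $G$ by the scheme just described, after repeating it so that the message length is a multiple of the extension degree. A code of such a rate for $G$ is simulated on $G'$ by sending whole messages on the direct edges. Each terminal then computes for itself the values on the members of $\mathcal E$ that it used to read. In particular, if $G$ has capacity below one, then $G'$ has the same capacity.

The network $G'$ is specified by $|S|$ and $|T|$, by $N^2$ pairs $(A_e,B_e)$, some possibly empty, and by its direct edges. The number of possibilities is at most
\[
N^2\cdot2^{2N^3}\cdot2^{N^2}\le2^{4N^3}.
\]
For $N\le\frac12(\log_2q)^{1/3}$ this is at most $\sqrt q$.
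\end{proof}

\subsection{Networks of bounded depth}
We now allow an arbitrary topology and consider linear codes. We need the following fact, a weak form of known results on affine spaces of matrices \cite{pazzis12}. A short proof is in the Appendix.

\begin{claim}
\label{claim:rank}
Let $1\le g\le l$ be integers, and let $\mathcal Z$ be a linear subspace of codimension at most $g^2$ in the space of $l\times l$ matrices over $\A$. After extending scalars to a suitable finite field, there is $Z\in\mathcal Z$ with $\rank(I_l-Z)\le2g$.
\end{claim}

\begin{theorem}
\label{thm:depth}
The sum-networks of size at most $N$ and depth at most $d$ have at most $2^{300d^2N^4}$ different linear capacities in $(0,1)$. Consequently, for every $q\ge2$ and all but at most $\sqrt q$ of the integers $0<p<q$, every sum-network of depth at most $d$ and linear capacity $p/q$ has size greater than
\[
\Big(\frac{\log_2q}{600\,d^2}\Big)^{1/4}.
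\]
\end{theorem}
\begin{proof}
Take such a network, with linear capacity $1/\Lambda$ where $1<\Lambda<\infty$. Consider linear codes in which the messages have length $r$ and each edge $e$ carries its own number $l_e$ of symbols. Let $\mathcal P$ be the set of their \emph{load vectors} $x=(l_e/r)_e$. Then $\Lambda=\inf_{x\in\mathcal P}\max_ex_e$.

By time-sharing, the closure of $\mathcal P$ is convex. It is disjoint from the open convex set $\{x:x_e<\Lambda\text{ for all }e\}$. A separating hyperplane gives weights $w_e\ge0$ with $\sum_ew_e=1$ and
\begin{equation}
\label{eq:dual}
\sum_ew_ex_e\ge\Lambda\qquad\text{for all }x\in\mathcal P .
\end{equation}
Let $K=\{e:w_e>0\}$. It follows that
\begin{equation}
\label{eq:restricted}
\Lambda=\inf_{x\in\mathcal P}\,\max_{e\in K}x_e .
\end{equation}

\emph{Step 1: $|K|\le16dN^2$.} Group the edges of $K$ by the length of the longest path that ends with the edge. There are at most $d$ groups, and no path contains two edges of the same group. Suppose that some group $L$ has at least $16N^2$ edges.

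Let $w_{\min}$ be the least positive weight. Choose a linear $(r,l)$ code with
\[
(l/r)(1-w_{\min}/2)<\Lambda .
\]
Note that $l>r$. By repeating the code, we may assume that $4$ divides $l$.

Modify the code by multiplying the vector on each $e\in L$ by an $l\times l$ matrix $Z_e$. Because no path contains two edges of $L$, the matrix that maps all messages to all decoder outputs has the form
\[
M_0+\sum_{e\in L}D_eZ_eC_e ,
\]
where $M_0$, $C_e$ and $D_e$ do not depend on the matrices $Z_e$. The original code has $Z_e=I_l$ for all $e$.

Let $\mathcal U_e=\{D_eZC_e:Z\in\A^{l\times l}\}$. These subspaces lie in a space of dimension at most $N^2r^2$. Add them one at a time in any order. Some $\mathcal U_e$ raises the dimension of the sum by at most $N^2r^2/|L|\le(l/4)^2$. For this $e$, the subspace
\[
\mathcal Z=\Big\{Z:\ D_eZC_e\in\sum_{f\text{ before }e}\mathcal U_f\Big\}
\]
has codimension at most $(l/4)^2$.

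By Claim~\ref{claim:rank}, over an extension field there is $Z\in\mathcal Z$ with $\rank(I_l-Z)\le l/2$. Write $D_eZC_e=\sum_fD_fZ_f'C_f$, where $f$ runs over the edges before $e$. Set $Z_e=I_l-Z$ and $Z_f=I_l+Z'_f$ for these $f$, and keep $I_l$ on the other edges of $L$. The decoder outputs are unchanged.

The vector on $e$ now lies in a fixed subspace of dimension at most $l/2$, so $l/2$ symbols suffice to send it. No other load has increased. The new load vector lies in $\mathcal P$ and has weighted sum at most $(l/r)(1-w_e/2)<\Lambda$. This contradicts \eqref{eq:dual}.

\emph{Step 2: counting.} For $a\in S\cup K$ and $b\in K\cup T$, write $a\to b$ if some path leads from $a$ to $b$ with no edge of $K$ strictly between them. In any linear code, the value at $b$ is a linear function of the values at those $a$ with $a\to b$. Conversely, any choice of such functions can be implemented by letting the edges outside $K$ forward everything they receive, and their loads play no part in \eqref{eq:restricted}.

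Hence $\Lambda$ is determined by $|S|$, $|T|$, $|K|$ and the relation $\to$. By Step 1, the number of possibilities is at most
\[
N^2(16dN^2+1)\,2^{(17dN^2)^2}\le2^{300d^2N^4}.
\]
This is at most $\sqrt q$ when $600d^2N^4\le\log_2q$.
\end{proof}

\section{Comparison with existing results}
\label{sec:comp}

For a reduced fraction $p/q$, the network of \cite{raiD13} has $2q-1+\binom{2q-1}{2}$ sources. The networks of \cite{tripathyR14} have $M$ sources and capacity $\alpha b/M$, where there are $b$ bottlenecks of capacity $\alpha$. So $M\ge q$ there as well.

This limitation comes from the method of proof. The upper bounds on the rate in \cite{tripathyR14,tripathyR15} count the independent linear combinations of the messages that can be recovered from one cut. That count is the denominator of the bound, and it cannot exceed the number of sources. Theorem~\ref{thm:upper} instead adds $k$ entropy inequalities with weights $2^{k-j}$, which makes the denominator exponential in the number of levels. Folding then takes a square root of the size. Repeated doubling is a familiar way to write binary numbers into a flow problem \cite{itai78}. Here it has to hold for sum demands and against arbitrary network codes.

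\begin{example}
Let $1/2\le p/q<1$ and $q<2^{60}$. Then $h=6$ and $k\le60$, so we may take $u=4$ and $v=5$. The network $G_2$ has at most $1536$ sources and $1920$ terminals. For a reduced fraction with $q\ge2^{59}$, the constructions of \cite{raiD13,tripathyR14} need more than $5\cdot10^{17}$ sources. We have not optimized the constants, and for small $q$ those constructions are smaller than ours.
\end{example}

When $p$ is bounded, Theorem~\ref{thm:main} gives size $O(q\log q)$, within a logarithmic factor of the bound $2q/p$ from \cite{raiDS09}. That bound depends only on the value of the fraction, whereas Theorems~\ref{thm:count} and~\ref{thm:depth} grow with its denominator. Their proofs combine the classical counting argument for circuit lower bounds with a bound on the part of the network that matters. For multicast, a bound of the latter kind is due to Langberg, Sprintson and Bruck \cite{langbergSB06}. The rank reduction in Theorem~\ref{thm:depth} is analogous to the one used for semidefinite programs \cite{pataki98}.

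\begin{remark}
Measured by its number of edges, $G_2$ is nearly optimal among \emph{all} sum-networks. For $1/2\le p/q<1$ it has $O(\log q)$ edges, since each level has $O(1)$ bottlenecks with $O(1)$ incident edges each, and there are $O(uv)=O(\log q)$ direct edges. On the other hand, there are only $2^{O(E\log E)}$ sum-networks with at most $E$ edges and no isolated nodes. So over a fixed field, all but $\sqrt q$ numerators need $\Omega(\log q/\log\log q)$ edges.
\end{remark}

\section{Conclusions and future work}
\label{sec:concl}

Every capacity $p/q\in[1/2,1)$ can be realized with $O(\sqrt{\log q})$ sources and terminals. For most such fractions, a power of $\log q$ is necessary in bottleneck networks, and for linear capacity in all networks of bounded depth.

Two questions are not settled here. The first is the exact exponent for bottleneck networks, which lies between $1/3$ and $1/2$. The second is whether depth helps. Our lower bounds on the size do not cover networks of unrestricted depth, and beyond bottleneck networks they do not cover nonlinear codes.

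\section*{Appendix}

\noindent{\it Proof of Claim~\ref{claim:param}.}
The definition of $c$ gives $fc\lambda\ge2^f+2$ for $f=h-1$. Since $h\ge6$, it also gives $c\lambda\ge(2^{h-1}+2)/(h-1)\ge4$, which is the case $f=1$. The values in between follow from the convexity of $2^f+2$.

By \eqref{eq:balance},
\[
\nu_j>\kappa_j\lambda-2\ge4h-2\ge h+1 .
\]
In the other direction, $c\lambda<(2^{h-1}+2)/(h-1)+\lambda$ and $h/(h-1)\le6/5$. Hence
\begin{align*}
\nu_j&<(hc+1)\lambda+1\\
&<\tfrac65(2^{h-1}+2)+(h+1)\lambda+1\\
&\le0.85\cdot2^h+3.4<2^h .
\end{align*}
Finally, either $h=6$, or the minimality of $h$ gives $2^h<8h\lambda$. In both cases $h=O(\log2\lambda)$ and $2^h=O(\lambda\log2\lambda)$.\hfill$\square$

\medskip
\noindent{\it Proof of Claim~\ref{claim:rank}.}
Let $\mathcal Z_j$ consist of the matrices in $\mathcal Z$ whose first $j-1$ columns vanish, and let $E_j\subseteq\A^l$ be the space of their $j$-th columns. Then $\dim\mathcal Z=\sum_j\dim E_j$, so the codimensions of the $E_j$ add up to at most $g^2$. Call $j$ \emph{good} if $E_j$ has codimension at most $g$. At most $g$ indices are not good.

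Over a sufficiently large extension field, there is a $g$-dimensional subspace $R$ such that $R+E_j$ is the whole space for every good $j$. Indeed, each of these finitely many conditions is implied by the nonvanishing of a nonzero polynomial in the entries of a basis of $R$.

Start from $I_l$ and treat the good indices in increasing order. At index $j$, subtract an element of $\mathcal Z_j$ that moves the $j$-th column into $R$. This leaves the earlier columns unchanged. The final matrix has the form $I_l-Z$ with $Z\in\mathcal Z$, and all but at most $g$ of its columns lie in $R$. Its rank is at most $2g$.\hfill$\square$

\end{document}
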